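\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\title{Output Consensus of Input-Constrained Heterogeneous Linear Agents in Asymptotically Minimum Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work considers how quickly heterogeneous linear agents with input constraints can reach output consensus over a uniformly strongly connected switching network. The agents are stabilizable, know their own models and states exactly, and share a clock. The reference model has its eigenvalues on the unit circle, and the admissible references form convex sets of a common form that leave an input margin. Let $T^*$ be the least time needed by a centralized controller, $D$ the time a message needs to cross the network, and $m$ the size of the largest Jordan block of an agent on the unit circle. A distributed protocol is given that settles by time $T^*+O(D+D^{1/m}(T^*)^{1-1/m})$. It knows neither $D$ nor the number of agents, and each message holds a fixed number of reals. The bound is global if no agent is exponentially unstable. Otherwise it holds on the largest possible domain, with $D$ increased by the time needed to null the unstable modes. A matching lower bound for all deterministic protocols is proved for a class of networks that includes every value of $m$.
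\end{abstract}

\section{Introduction}

Output consensus of heterogeneous agents is commonly obtained from the Internal Model Principle (IMP): the agents agree on a trajectory of a reference model and each of them tracks it \cite{FW,WSA}. Input constraints limit both the choice of this trajectory and the speed of approach. Ong, Djamari and Hou \cite{ODH} enforce constraints by a governor when the reference model is Lyapunov stable. Ong and Hou \cite[Theorem 2]{OH} treat ramp references and obtain asymptotic consensus from the projection of a maximal constraint admissible invariant set. More recent predictive schemes deal with periodic references, state constraints and delays \cite{HHO}, or optimize the common equilibrium \cite{Bai}. These are convergence results, and do not compare the duration of the transient with the least possible one.

Minimum-time consensus has been studied for special agents. Notarstefano and Bullo \cite{NB06,NB11} let first-order robots move while they compute the optimal meeting point. They recover the centralized optimum in the limit of vanishing displacement per communication round. Hu and Chen \cite{HC} compute the optimal point for first- and second-order agents by alternating projections. Helly's theorem is used in \cite{MPC,Rau} to split the computation for identical agents, and a protocol within a factor two of the minimum time is given for integrators in \cite{Saw}.

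This work strengthens Theorem 2 of \cite{OH}. Constraint satisfaction and consensus are obtained under weaker assumptions and on the largest possible domain. The main addition is that the unspecified finite time $t_f$ of that theorem is replaced by
\[
t_f\le T^*+C\big(D_0+D_0^{1/m}(T^*)^{1-1/m}\big),
\]
where $D_0$ is $D$ plus the time needed to null the exponentially unstable modes, if there are any. The constant $C$ depends on the agent models, but not on the number of agents, the graph or the initial states. For $m=1$, as in the example of \cite{OH}, decentralization therefore costs $O(D_0)$ steps however far apart the agents start. Section 6 shows that the order of the excess cannot be reduced in general. I am not aware of an earlier bound of this kind for general linear agents.

Two difficulties shape the design. First, a cutting-plane search needs logarithmically many passes through the network, so idling until it ends would put a logarithm into the bound. Here each agent applies a time average of its optimal input for the current candidate. The final reference is a convex combination of the candidates, chosen so that little of this early effort is lost. Second, no agent knows whether a pass is complete. The agents therefore rely on bounds that stay valid after incomplete passes.

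Several ingredients are borrowed. Moving during the negotiation is an idea of \cite{NB06,NB11}, and cutting planes are exchanged over networks in \cite{BNA}. The search uses the centre-of-gravity method with its usual analysis \cite[Section 2.1]{Bub}. It is started by the pivoting rule of \cite{BG}, which yields an approximate barycentric spanner in the sense of \cite{AK}. Doubling epochs, rescaling of a Gramian, Dirichlet's pigeonhole argument and lower bounds by indistinguishable scenarios are standard devices.

Section 2 states the problem and Section 3 the benchmark. Section 4 treats one agent and Section 5 the network. The lower bound, an example and the conclusions are in Sections 6, 7 and 8.

The transpose of $M$ is $M'$ and $\|\cdot\|$ is the Euclidean norm. Also, $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Time intervals consist of integers. The letters $c$ and $C$ without subscript are positive constants that may change from line to line. They depend only on the reference model, on the numbers $\epsilon$ and $R$ introduced below, and on maxima over the agents of constants fixed by a single agent's model and gain.

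\section{Preliminaries}

\subsection{Multi-agent System}

The agents $i=1,\dots,N$ obey
\begin{equation}\label{sys}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t),\qquad u_i(t)\in\U_i,
\end{equation}
with $x_i\in\R^{n_i}$. An input sequence with values in $\U_i$ is called admissible. As in \cite{OH}, all agents know $t$. A message broadcast at time $t$ reaches the out-neighbours of the sender in a directed graph $G(t)$ and can be used from time $t+1$. The assumptions are the following.

\medskip\noindent
\textbf{(A1)} There is an integer $D\ge1$ such that, for all $t$ and $i\ne j$, some path from $j$ to $i$ has its edges present at strictly increasing times in $[t,t+D)$.\\
\textbf{(A2)} Each $(A_i,B_i)$ is stabilizable, and agent $i$ knows its own model and state.\\
\textbf{(A3)} Each $\U_i$ is compact and convex, with the origin as an interior point.
\medskip

If the union of any $T_g$ consecutive graphs is strongly connected, (A1) holds with $D=(N-1)T_g$. The agents know neither $D$ nor $N$ and need no identifiers.

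\subsection{Internal Model Principle}

A reference is a signal $QS^t\alpha$ with $\alpha\in\R^d$. Agent $i$ accepts the parameters $\alpha$ in a set $W_i$.

\medskip\noindent
\textbf{(A4)} The pair $(S,Q)$ is observable and the eigenvalues of $S$ lie on the unit circle. Each agent has a fixed solution $(\Pi_i,\Gamma_i)$ of
\begin{equation}\label{reg}
A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_i\Pi_i=Q.
\end{equation}
\textbf{(A5)} $W_i=\{\alpha:\varphi(\alpha)\le b_i\}$, where $\varphi:\R^d\to\R^p$ has convex components and is common to all agents, while $b_i$ is private. The set $W=\bigcap_iW_i$ is not empty. For some $\epsilon\in(0,1)$,
\[
u_i^\alpha(t):=\Gamma_iS^t\alpha\in(1-\epsilon)\U_i\qquad\text{for all }\alpha\in W_i,\ t\in\mathbb Z .
\]

Fix $K_i$ such that $A_i+B_iK_i$ is Schur. Under the IMP law
\begin{equation}\label{imp}
u_i(t)=u_i^\alpha(t)+K_i\big(x_i(t)-\Pi_iS^t\alpha\big),
\end{equation}
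the error $x_i(t)-\Pi_iS^t\alpha$ evolves with the matrix $A_i+B_iK_i$, and $y_i(t)-QS^t\alpha$ is $C_i$ times this error.

\begin{remark}
The setting of \cite{OH}, with uniform connectivity understood as above, is a special case. There $S=\left(\begin{smallmatrix}1&h\\0&1\end{smallmatrix}\right)$, the first column of $\Gamma_i$ is zero, and $W_i$ is a tightened strip that bounds the second entry $\alpha^2$. Thus $d=p=2$ and $\varphi(\alpha)=(\alpha^2,-\alpha^2)$. Here $W_i$ need not contain the origin or have an interior. A nonzero speed, or even the entire reference, can therefore be prescribed.
\end{remark}

\section{Choice of the Benchmark}

Fix a tolerance $R>0$. The \emph{settling time} $t_R$ of a trajectory of the network is the least $T$ for which some $\alpha\in W$ satisfies
\begin{equation}\label{tol}
\|x_i(t)-\Pi_iS^t\alpha\|\le R,\qquad i=1,\dots,N,
\end{equation}
at all $t\ge T$. The benchmark $T^*$ is the least $T$ for which some admissible inputs and some $\alpha\in W$ achieve \eqref{tol} at the single instant $t=T$. Every controller, centralized or not, has $t_R\ge T^*$.

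To describe the domain, choose coordinates in which
\[
x_i=(x_i^s,z_i,x_i^u),\qquad A_i=\mathrm{diag}\{A_i^s,J_i,A_i^u\}.
\]
The blocks have their eigenvalues inside, on and outside the unit circle, and any of them may be absent. The corresponding blocks of $B_i$ and $\Pi_i$ carry the superscripts $s,c,u$. By (A2), the subsystem $(z_i,x_i^u)$ is controllable. Let $m_i$ be the size of the largest Jordan block of $J_i$, with $m_i=1$ if $J_i$ is absent. Put $m=\max_im_i$ and $n=\max_in_i$.

Let $\X_i$ be the set of states from which an admissible input brings $x_i^u$ to zero in finitely many steps. Let $t_i^0$ be the least such number of steps from $x_i(0)$. If $A_i^u$ is absent, then $\X_i=\R^{n_i}$ and $t_i^0=0$. Along an admissible input, $x_i^u$ is bounded if and only if
\begin{equation}\label{bdd}
x_i^u(t)=-\sum_{k\ge0}(A_i^u)^{-k-1}B_i^uu_i(t+k)
\end{equation}
for one, and then for every, $t$.

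\begin{lemma}\label{L1}
Suppose (A2)--(A5) hold and $\alpha\in W_i$.
(i) For all $t$,
\[
\Pi_i^sS^t\alpha=\sum_{k\ge0}(A_i^s)^kB_i^su_i^\alpha(t-1-k),\qquad
\Pi_i^uS^t\alpha=-\sum_{k\ge0}(A_i^u)^{-k-1}B_i^uu_i^\alpha(t+k),
\]
and both have norm at most $C$.
(ii) If an admissible input gives $x_i(t)-\Pi_iS^t\alpha\to0$, then $x_i(0)\in\X_i$.
(iii) A subset of $W_i$ on which $\Pi_i^c$ is bounded is itself bounded.
\end{lemma}

\pf (i) Iterate \eqref{reg}. The remainders vanish because $\|S^{\pm k}\|$ grows at most polynomially.

(ii) By (i), the vector $x_i^u(t)+\sum_{k<k'}(A_i^u)^{-k-1}B_i^uu_i^\alpha(t+k)$ is arbitrarily small for large $t$ and $k'$. By controllability it is cancelled by adding elements of $\epsilon\U_i$ to the first $n_i$ of these inputs. The resulting input is admissible and gives $x_i^u(t+k')=0$.

(iii) Let $v$ be a recession direction of a nonempty closed convex set $\{\alpha\in W_i:\|\Pi_i^c\alpha\|\le b\}$. Then $\Pi_i^cv=0$. Since $\U_i$ is bounded, $\Gamma_iS^tv=0$ for all $t$. Part (i) gives $\Pi_iv=0$, and \eqref{reg} gives $QS^tv=C_iA_i^t\Pi_iv=0$ for $t\ge0$. Hence $v=0$. $\square$

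\medskip
By (ii), no controller can make the state converge to an accepted reference from outside $\X_i$. In particular, $\X_i$ contains the domain of \cite[Theorem 2]{OH}.

\section{Main Results}

This section concerns one agent satisfying (A2)--(A5). Its index is omitted, except on $W_i$ and on the functions $f_i,q_i$ below. Here and in the Appendix, $n$ and $m$ stand for $n_i$ and $m_i$.

\subsection{Capture time of a reference}

By the real Jordan form, the coordinates $z$ can be chosen so that $J=\Omega e^M$, where $\Omega$ is orthogonal and $M$ is a nilpotent shift that commutes with $\Omega$. Coordinate $j$ has a \emph{level} $r_j\in\{1,\dots,m\}$, its position in its chain. The matrix $\Omega$ preserves levels, $M$ raises them by one, and the coordinates of level at least two span the range of $M$. For $T\ge1$ define
\[
\Delta_T=\mathrm{diag}\{T^{r_j-1}\},\qquad |\xi|_T=\|\Delta_T^{-1}\xi\|,\qquad \Phi_t=J^{-t-1}B^c .
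\]

\begin{lemma}\label{L2}
(i) $|\Phi_tv|_T\le C\|v\|$ for $0\le t<2T$. For $0\le t\le t+s<T$,
\[
|(\Phi_{t+s}-\Phi_t)v|_T\le C\big(s/T+\|\Omega^s-I\|\big)\|v\|.
\]
(ii) There is $c_0>0$ with the following property. If $E\ge n$, $0\le T'\le T$ and $|\xi|_T\le c_0E\min\{1,E/T\}^{m-1}$, then $\xi=\sum_{t=T'}^{T'+E-1}\Phi_tv_t$ for some $v_t\in\frac\epsilon2\U$.
\end{lemma}

\pf Since $\Delta_T^{-1}M\Delta_T=M/T$,
\begin{equation}\label{scale}
\Delta_T^{-1}J^t=\Omega^te^{tM/T}\Delta_T^{-1},\qquad t\in\mathbb Z .
\end{equation}
Together with $\|\Delta_T^{-1}\|\le1$, this proves (i).

(ii) The matrix $H_E=\frac1E\sum_{t=0}^{E-1}\Delta_E^{-1}\Phi_t\Phi_t'\Delta_E^{-1}$ is positive definite for $E\ge n$. As $E\to\infty$, $\Delta_E^{-1}B^c$ tends to the matrix $B_0$ that retains only the rows of level one. A left eigenvector of $J$ annihilates the range of $M$, and hence $B^c-B_0$. So $(J,B_0)$ is controllable by the PBH test.

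Write $\Omega=\sum_\mu\mu P_\mu$ with its Hermitian spectral projections, which commute with $M$, and insert \eqref{scale} in $H_E$. The cross terms between distinct eigenvalues tend to zero by summation by parts. The remaining terms are Riemann sums, so
\[
H_E\to\sum_\mu\int_0^1e^{-sM}P_\mu B_0B_0'P_\mu e^{-sM'}\,ds .
\]
A null vector $\lambda$ of this limit satisfies $\lambda'M^kP_\mu B_0=0$ for all $k$ and $\mu$. Then $\lambda'J^tB_0=0$ for all $t$, and $\lambda=0$. Therefore $\|H_E^{-1}\|\le C$ for all $E\ge n$.

Now take $v_{T'+t}=\frac1E\Phi_t'\Delta_E^{-1}H_E^{-1}\Delta_E^{-1}J^{T'}\xi$ for $0\le t<E$. These vectors give the required sum. By \eqref{scale},
\[
\|v_{T'+t}\|\le \frac CE|J^{T'}\xi|_E\le\frac CE\max\{1,T/E\}^{m-1}|\xi|_T ,
\]
so they lie in $\frac\epsilon2\U$ if $c_0$ is small. $\square$

\medskip
For an input sequence $u$ one has $z(T)-\Pi^cS^T\alpha=J^T\rho_T(\alpha,u)$, where
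\begin{equation}\label{res}
\rho_T(\alpha,u)=z(0)-\Pi^c\alpha+\sum_{t=0}^{T-1}\Phi_t\big(u(t)-u^\alpha(t)\big).
\end{equation}
This residual is jointly affine in $(\alpha,u)$. For $\alpha\in W_i$, the \emph{capture time} $f_i(\alpha)$ is the least $T\ge1$ such that $\rho_T(\alpha,u)=0$ for an admissible $u$. Outside $W_i$ put $f_i=\infty$. A \emph{plan} for $\alpha$ is such a minimum-time input, continued by $u^\alpha$. Its residual is zero for all $T\ge f_i(\alpha)$.

\begin{lemma}\label{L3}
(i) There is $c_1>0$ such that the affine functions $e_j(\alpha)=c_1(\Pi^c\alpha-z(0))_j$ and the function $q_i=\max\{1,\max_j|e_j|^{1/r_j}\}$ satisfy $q_i\le f_i\le Cq_i$ on $W_i$.
(ii) Let $\gamma\in W_i$ and $F=f_i(\gamma)$. There is an affine function $a$ with $a(\gamma)\ge0$ such that, for all $\alpha\in W_i$,
\begin{equation}\label{cut}
F\big(1-a(\alpha)_-^{1/m}\big)\le f_i(\alpha)+n,\qquad |a(\alpha)|\le C\max\{1,f_i(\alpha)/F\}^m .
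\end{equation}
\end{lemma}

\pf (i) If $\rho_T(\alpha,u)=0$ for an admissible $u$, Lemma \ref{L2}(i) gives $|\Pi^c\alpha-z(0)|_T\le CT$. Hence $|e_j(\alpha)|\le T^{r_j}$ when $c_1$ is small. Conversely, let $T\ge Cq_i(\alpha)$ with $C$ large. Then $T\ge n$ and $|\Pi^c\alpha-z(0)|_T\le c_0T$. Lemma \ref{L2}(ii) with $T'=0$ and $E=T$ yields an admissible input $u^\alpha+v$ with zero residual.

(ii) If $F=1$, take $a=0$. Otherwise let $T=F-1$. The residuals $\rho_T(\gamma,u)$ of admissible inputs form a compact convex set that misses the origin. Choose $\lambda$ with $\|\Delta_T\lambda\|=1$ such that $\lambda'\xi>0$ on this set, and put
\[
a(\alpha)=\frac1{c_0T}\min_{u\ \mathrm{admissible}}\lambda'\rho_T(\alpha,u).
\]
By \eqref{res}, $a$ is affine, and $a(\gamma)>0$.

The first inequality in \eqref{cut} is clear if $f_i(\alpha)\ge F-n$. Otherwise $f_i(\alpha)=T-E$ with $n\le E<T$. Perturb a plan for $\alpha$ on $[T-E,T)$ as in Lemma \ref{L2}(ii). This produces every residual $\xi$ with $|\xi|_T\le c_0E^m/T^{m-1}$. Hence $a(\alpha)\le-(E/T)^m$, which gives $f_i(\alpha)\ge F-1-Fa(\alpha)_-^{1/m}$.

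Finally, (i) and Lemma \ref{L2}(i) give $|\rho_T(\alpha,u)|_T\le CT\max\{1,f_i(\alpha)/T\}^m$. Since $T\ge F/2$, the second inequality follows. $\square$

\medskip
The triple $(F,m_i,a)$ is called the agent's \emph{cut} at $\gamma$.

\subsection{The Governor}

Time is divided into \emph{epochs} $[\ell,2\ell)$, indexed by their lengths $\ell=16,32,64,\dots$. At time $2\ell$ the governor receives one of three orders:
\begin{itemize}
\item \emph{wait};
\item \emph{hedge}$(\beta,L,\eta)$, where $\beta\in W_i$, $0<\eta\le1$ and $\sigma:=L\sqrt\eta>8\ell$;
\item \emph{commit}$(\alpha)$, where $\alpha\in W_i$.
\end{itemize}
A commit may be followed by epochs without an order, and it may be overruled by a later order.

For a hedge, let $u_\beta$ be a plan for $\beta$. Let $\Lambda$ consist of $\lceil\sigma\rceil$ integers $s\ge\sigma$ with the smallest values of $\psi(s)=s/L+\|\Omega^s-I\|$. The hedging input is
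\begin{equation}\label{hedge}
v_\ell(t)=\frac1{|\Lambda|}\sum_{s\in\Lambda}u_\beta(t+s),\qquad t\in I_\ell:=[4\ell,8\ell).
\end{equation}
It averages the plan over later instants at which the oscillating modes have nearly the same phase as at $t$.

The governor stores an infinite input sequence, called the \emph{schedule}, and applies its current entry. Let $\chi_t=1-t^{-2}$. Choose $r_0>0$ such that $K(A+BK)^k\xi\in\frac\epsilon2\U$ whenever $\|\xi\|\le r_0$ and $k\ge0$. Let $\ell_*$ be the first epoch with $\ell_*\ge\max\{t^0,\bar\ell\}$, where $\bar\ell$ is a constant of the model fixed in the Appendix.

\medskip\noindent
\textbf{Algorithm 1 (Governor with IMP controller).}
The initial schedule brings $x^u$ to zero in $t^0$ steps and is zero afterwards. At time $2\ell_*$ the latest order is executed. At time $2\ell>2\ell_*$ the new order is executed, if there is one. Execution at time $2\ell$ has three steps.
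\begin{enumerate}
\item Replace the schedule on $[4\ell,\infty)$. For a wait, use zero. For a hedge, use $\chi_tv_\ell(t)$ on $I_\ell$ and zero afterwards. For a commit, use inputs in $\chi_t\U$ that give $\rho_{t_c}(\alpha,u)=0$ at the earliest possible $t_c\ge4\ell$, followed by $u^\alpha$.
\item On $[2\ell,2\ell+n)$, add the correction of least norm that leaves $z(2\ell+n)$ unchanged and makes \eqref{bdd} hold.
\item For a commit, let $t_f$ be the first $t\ge t_c$ at which the predicted state satisfies $\|x(t)-\Pi S^t\alpha\|\le r_0$. From $t_f$ on, schedule the inputs generated by \eqref{imp}.
\end{enumerate}

\begin{theorem}\label{T1}
Suppose (A2)--(A5) hold and $x(0)\in\X$.
(i) For every sequence of orders, Algorithm 1 is well defined and $u(t)\in\U$ for all $t$.
(ii) Let $T$ be an integer. For the epochs $\ell_0\le\ell\le\ell_1$, let $(\beta_\ell,L_\ell,\eta_\ell)$ satisfy
\begin{equation}\label{cert}
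1\le L_\ell\le T,\qquad 0\le\eta_\ell\le1,\qquad f_i(\beta_\ell)\le(1+\eta_\ell)L_\ell .
\end{equation}
Assume that $\sigma_\ell=L_\ell\sqrt{\eta_\ell}$ is nonincreasing, that $\sigma_\ell>8\ell$ for $\ell<\ell_1$, and that $\sigma_{\ell_1}\le8\ell_1$. Then the weights $\theta_\ell=4\ell/\sigma_\ell$ for $\ell_0\le\ell<\ell_1$ and $\theta_{\ell_1}=1-\sum_{\ell_0\le\ell<\ell_1}\theta_\ell$ are positive.
(iii) Assume in addition that the orders for $\ell_0\le\ell<\ell_1$ are hedge$(\beta_\ell,L_\ell,\eta_\ell)$, and that the last order is commit$(\alpha)$ in epoch $\ell_1$, with $\alpha=\sum_\ell\theta_\ell\beta_\ell$. Then
\[
t_c\le T+C\big(\nu+\nu^{1/m}T^{1-1/m}\big),\qquad
\nu:=\ell_0+t^0+\sum_{\ell_0\le\ell\le\ell_1}\ell\,\eta_\ell^{\kappa},\quad \kappa:=\frac1{2n+2}.
\]
If $\|(A^s)^{T'}x^s(0)\|\le R'$, then $t_f\le\max\{t_c,T'\}+C$, where $C$ also depends on $R'$.
\end{theorem}

Sums over $\ell$ always run over epochs. The theorem is proved in the Appendix.

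\section{The Multi-agent Case}

The orders are produced by a search for a minimizer of $f=\max_if_i$. Let $T^\circ=\min_Wf$, which is finite by Lemma \ref{L3}(i). The functions $f_i$ refer to the initial states, so they do not change as the agents move.

A \emph{round} is a time interval in which every agent starts with a tuple, its \emph{bid}, and keeps broadcasting the lexicographically largest bid it has seen. The bid it holds at the end is its \emph{winner}. If the round lasts at least $D$ steps, all agents have the same winner, namely the largest bid.

Each agent keeps a triple $(\beta,F,L)$, initially with $\beta\in W_i$, $F=f_i(\beta)$ and $L=1$. A \emph{session} consists of $k\ge4$ rounds of equal length, used as follows until they run out.

\begin{enumerate}
\item[S1.] In one round, spread in parallel the componentwise minimum of the $b_i$, the maximum of the $m_i$, the maximum of the $L$ and the lexicographic maximum of the $\beta$. Adopt the resulting $L$ and $\beta$. Call the resulting set and integer $\tilde W$ and $\tilde m$.
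\item[S2.] In one round, bid $f_i(\beta)$ and set $F$ equal to the winner.
\item[S3.] For each $r=1,\dots,\tilde m$, use $d+1$ rounds. Regard affine functions as vectors in $\R^{d+1}$. Among the agent's own $e_j$ of level $r$, take one farthest from the span of the earlier winning functions of that level, or take zero if there is none. Bid the distance followed by the function. Let $q$ be the maximum of $1$ and of $|w|^{1/r}$ over all winning functions $w$, each with its level $r$.
\item[S4.] Number the remaining rounds $j=0,1,\dots$. In round $j$, bid the cut at a point $\gamma_j$, and call the winner $(F_j,\mu_j,a_j)$. If $F_j<F$, set $(\beta,F)=(\gamma_j,F_j)$. The point $\gamma_0$ is the least-norm minimizer of $q$ on $\tilde W$. For $j\ge1$, $\gamma_j$ is the centroid of $P_j$ in its affine hull, where
\[
P_1=\{\alpha\in\tilde W:q(\alpha)\le F_0\},\qquad P_{j+1}=\{\alpha\in P_j:a_j(\alpha)\le a_j(\gamma_j)\}.
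\]
\end{enumerate}
At the end of the session, $L$ is replaced by $\max\{L,\inf_{\tilde W}g\}$, where
\[
g=\max\Big\{q,\ \max_jF_j\big(1-(a_j)_-^{1/\mu_j}\big)\Big\}
\]
is formed from the winners obtained in that session.

A session is \emph{reliable} if its rounds last at least $D$ steps. In other sessions the agents may fall out of step. For this reason the bids in S3 and S4 carry a tag giving their level or marking them as cuts, and an agent ignores bids whose tag differs from its own. An agent whose $\gamma_j$ is undefined skips the remaining rounds.

\begin{lemma}\label{L4}
Suppose (A1)--(A5) hold.
(i) After every session, the triple of agent $i$ satisfies $f_i(\beta)\le F$ and $1\le L\le T^\circ+n$. Its $L$ never decreases.
(ii) After a reliable session, all agents hold the same triple and $F=f(\beta)$. A reliable session that follows directly does not increase $F$.
(iii) There is a constant $k_0$ such that $F\le(1+Ce^{-ck})L$ after a reliable session of $k\ge k_0$ rounds.
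\end{lemma}

\pf (i) A winner is at least the agent's own bid, so $f_i(\beta)\le F$. Every winner in S3 or S4 is a genuine function $e_j$ or cut of some agent. Lemma \ref{L3} therefore gives $g\le f+n$ on $W$, whatever the points at which the cuts were made. Since $W\subseteq\tilde W$, it follows that $\inf_{\tilde W}g\le T^\circ+n$.

(ii) In a reliable session $\tilde W=W$ and $\tilde m=m$. By induction, all agents have the same points and winners. Thus S2 returns $f(\beta)$, and $F_j=f(\gamma_j)$. If a reliable session starts from a common triple with $F=f(\beta)$, then S1 and S2 leave it unchanged and S4 can only lower $F$.

(iii) Fix a level $r$. Let $w_1,\dots,w_l$ be its winning functions with positive distance, and let $w_1^*,\dots,w_l^*$ be their Gram--Schmidt vectors. They span every function $e$ of level $r$ of every agent, because either $l=d+1$ or the largest distance became zero. By the greedy choice, the coefficient of $w_j^*$ in any such $e$ has modulus at most one. This applies to the $w_j$ as well. Back substitution then expresses $e$ as a combination of the $w_j$ whose coefficients have total modulus at most $2^l-1$. Hence $q_i\le2^{d+1}q$ for every $i$, and
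\[
q\le f\le Cq\quad\text{on }W .
\]
By Lemma \ref{L1}(iii), the convex sublevel sets of $q$ in $W$ are compact. So $\gamma_0$ exists, and $P_1$ is compact and contains it. Moreover, $F_0\le Cq(\gamma_0)\le CT^\circ$, whence $f\le CT^\circ$ on $P_1$. Since $F_j\ge T^\circ$, \eqref{cut} gives
\begin{equation}\label{osc}
|a_j|\le C\quad\text{on }P_1 .
\end{equation}

Let $F$ denote the final value, so that $F\le F_j$ for all $j$. On $W\setminus P_1$ one has $g\ge q>F_0\ge F$. If some $a_j$ is constant on $P_1$, it is nonnegative there. Then $g\ge F$ on $W$ and $L\ge F$, as required.

Otherwise, apply Gr\"unbaum's theorem \cite{Gru}: each side of a hyperplane through the centroid of a convex body holds at most the fraction $1-1/e$ of its volume. With $k'=k-m(d+1)-3$ and volumes taken in the affine hull of $P_1$,
\[
\mathrm{vol}\,P_{k'+1}\le(1-1/e)^{k'}\,\mathrm{vol}\,P_1 .
\]
Let $\delta=2(1-1/e)^{k'/d}$, which is small for large $k_0$, and let $\alpha\in P_1$. The subset $(1-\delta)\alpha+\delta P_1$ of $P_1$ has larger volume than $P_{k'+1}$. It therefore contains a point at which $a_j>a_j(\gamma_j)\ge0$ for some $j$. By \eqref{osc}, $a_j(\alpha)\ge-C\delta$, and so $g(\alpha)\ge F(1-(C\delta)^{1/m})$. Thus $L\ge F(1-(C\delta)^{1/m})$, which proves (iii). $\square$

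\medskip
Each agent also keeps a \emph{ledger}, made of $(\hat\beta,\hat F,\zeta,\Theta)$ and a status, open or closed. The empty ledger is $(0,\infty,0,0)$ and is open. All ledgers start empty.

\medskip\noindent
\textbf{Algorithm 2 (Multi-agent case).}
Every agent runs Algorithm 1. In epoch $[\ell,2\ell)$ it produces its order as follows.
\begin{enumerate}
\item For each power of two $k$ with $4\le k\le\sqrt\ell$, in decreasing order, run a session of $k$ rounds of $\ell/k^2$ steps each. Together these take fewer than $\ell/2$ steps.
\item During the second half of the epoch, broadcast the ledger and an alarm bit, initially off. Turn the alarm on when a different ledger or an alarm is heard. At time $2\ell$, empty the ledger if the alarm is on.
\item If the ledger is closed, give no order. Otherwise, replace $(\hat\beta,\hat F)$ by $(\beta,F)$ if $F<\hat F$, and put $\eta=(\hat F/L-1)_+$ and $\sigma=L\sqrt\eta$.
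\begin{enumerate}
\item If $\eta>1$, order a wait.
\item If $\eta\le1$ and $\sigma>8\ell$, order hedge$(\hat\beta,L,\eta)$. Add $4\ell\hat\beta/\sigma$ to $\zeta$ and $4\ell/\sigma$ to $\Theta$.
\item If $\eta\le1$ and $\sigma\le8\ell$, order commit$(\zeta+(1-\Theta)\hat\beta)$ and close the ledger.
\end{enumerate}
\end{enumerate}

A message has at most $\max\{2d+4,\,d+p+2\}$ entries. This is eight for the ramps of \cite{OH}.

\begin{theorem}\label{T2}
Suppose (A1)--(A5) hold and $x_i(0)\in\X_i$ for all $i$. Let $D_0=D+\max_it_i^0$. System \eqref{sys} under Algorithm 2 has these properties.
\begin{enumerate}
\item[(i)] $u_i(t)\in\U_i$ for all $i$ and $t$.
\item[(ii)] There are $\alpha\in W$ and a finite $t_f$ such that every agent applies \eqref{imp} with this $\alpha$ for all $t\ge t_f$.
\item[(iii)] The errors $x_i(t)-\Pi_iS^t\alpha$ and $y_i(t)-QS^t\alpha$ tend to zero exponentially. They vanish for $t\ge t_f+n$ if $A_i+B_iK_i$ is nilpotent.
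\item[(iv)] For every $R>0$, $T^*$ is finite and
\begin{equation}\label{main}
\max\{t_f,t_R\}\le T^*+C\big(D_0+D_0^{1/m}(T^*)^{1-1/m}\big).
\end{equation}
The constant $C$ does not depend on $N$, the graphs, the $b_i$ or the initial states.
\end{enumerate}
\end{theorem}

\pf (i) Consider one agent during a period in which its ledger is not emptied. There $\hat F$ does not increase and $L$ does not decrease, so $\eta$ does not increase. Once $\eta\le1$, that is $L\ge\hat F/2$, the quantity $\sigma^2=L(\hat F-L)_+$ does not increase either. The orders are therefore waits, then hedges in consecutive epochs, then at most one commit.

By Lemma \ref{L4}(i), the triples $(\hat\beta,L,\eta)$ behind the hedges and the commit satisfy \eqref{cert} with $T=T^\circ+n$. This is true even if no session was reliable. By Theorem \ref{T1}(ii), a committed point is a convex combination of points of $W_i$. All orders are thus valid, and Theorem \ref{T1}(i) applies.

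(ii) Let $\ell'<32D$ be the first epoch with $\ell'\ge16D$. From this epoch on, the last session is reliable, so the triples $(\beta,F,L)$ agree at the end of each epoch.

Suppose the ledgers are not all equal in step 2 of epoch $\ell'$. Every agent is then the end of a path as in (A1) that starts at an agent with a different ledger. Some edge of this path joins two different ledgers, and the alarm travels along the rest of it. So all ledgers are emptied. In either case they are equal after step 2. They receive identical updates afterwards and are never emptied again.

In an epoch $\ell\ge16D$, the sessions with $k\le\sqrt{\ell/D}$ are reliable and come last. The first of them has $k>\frac12\sqrt{\ell/D}$. By Lemma \ref{L4}, there is a constant $k_1\ge32$ such that every value of $\eta$ computed in an epoch $\ell\ge k_1D$ is at most one and satisfies
\begin{equation}\label{eta}
\eta_\ell\le C\exp\big(-c\sqrt{\ell/D}\big).
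\end{equation}

Fix an agent, and let $\ell_0$ be the first epoch in which its final ledger produces an order other than a wait. Then $\ell_0\le2k_1D$. From $\ell_0$ on, $\sigma\le L\le T^\circ+n$, so a last commit occurs in some epoch $\ell_1$. The committed point is a function of the closed ledger. It is therefore the same point $\alpha$ for all agents, and it lies in every $W_i$. Theorem \ref{T1}(iii), with $T'$ large, gives each agent a finite switching time. Let $t_f$ be the largest of these.

(iii) This is the property of \eqref{imp} recalled in Section 2. It also shows that $T^*$ is finite. Each error is at most the agent's $r_0$ at its switching time, so $t_R\le t_f+C$.

(iv) Since $\eta_\ell\le1$ for $\ell_0\le\ell\le\ell_1$, \eqref{eta} holds for all these epochs with a larger $C$. The epochs are powers of two, and hence
\[
\nu\le2k_1D+t_i^0+C\sum_\ell\ell\exp\big(-c\kappa\sqrt{\ell/D}\big)\le CD_0 .
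\]

Take inputs and $\alpha^*\in W$ that attain $T^*$. At time $T^*$, each error $z_i-\Pi_i^cS^{T^*}\alpha^*$ has norm at most $C$. Lemma \ref{L2}(ii), with $T=1$, $T'=0$ and time counted from $T^*$, removes it in $C$ further steps. Thus $T^\circ\le T^*+C$.

Under any admissible input, $\|x_i^s(t)-(A_i^s)^tx_i^s(0)\|\le C$. With \eqref{tol} and Lemma \ref{L1}(i), this gives $\|(A_i^s)^{T^*}x_i^s(0)\|\le C$. Now apply Theorem \ref{T1}(iii) with $T=T^\circ+n$ and $T'=T^*$. Since $\nu^{1/m_i}T^{1-1/m_i}\le\nu+\nu^{1/m}T^{1-1/m}$, the bound \eqref{main} follows. $\square$

\medskip
In particular, $t_R/T^*\to1$ as $T^*/D_0\to\infty$. By Lemma \ref{L1}(ii), the condition $x_i(0)\in\X_i$ cannot be weakened.

\begin{remark}
Theorem \ref{T2} counts time steps and message entries, not local computation. Plans are obtained from convex feasibility problems whose horizon grows with the initial states, and the constants have not been optimized. Before $t_f$ the input is computed from the model and $x_i(0)$. No robustness to disturbances is claimed.
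\end{remark}

\section{Sharpness of the Bound}

In this section a \emph{protocol} is any deterministic rule by which each agent forms its admissible inputs and its messages from its own initial state and the messages received. It may know all models and the entire graph sequence, and its messages may have any size. The following class of networks is considered.

\medskip\noindent
\textbf{(A6)} $N\ge2$, no $A_i$ has an eigenvalue outside the unit circle, and $J_1$ has a Jordan block of size $m$. There is an $S$-invariant subspace $\LL$ such that $W+\LL=W$, the sets $S^tW$, $t\ge0$, lie within a fixed distance of $\LL$, and $\Pi_1^c\LL$ is the whole space of $z_1$.
\medskip

For ramps with bounded strips $W_i$, (A6) holds with $m=1$ and $\LL=\R\times\{0\}$ when every $A_i$ has a simple eigenvalue $1$ and all its other eigenvalues inside the unit circle. The example of \cite{OH} is of this kind. For any $m$, it holds for identical chains of $m$ integrators, with $S=A_i$, $\Pi_i=I$, $\Gamma_i=0$ and $W=\LL=\R^m$. The constants in this section may also depend on the data in (A6).

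\begin{theorem}\label{T3}
Suppose (A2)--(A6) hold, and let $D,T$ be integers with $n\le D\le T/2$. There is a graph sequence satisfying (A1) on which every protocol has an initial state with
\[
T^*\le T+C,\qquad t_R-T^*\ge cD^{1/m}T^{1-1/m}-C .
\]
\end{theorem}

\pf Let $G(t)$ be complete when $t\equiv D-1\pmod D$ and empty otherwise. Then (A1) holds, and $u_1(0),\dots,u_1(D-1)$ depend only on $x_1(0)$.

Since $W+\LL=W$ and $\U_i$ is bounded, $\Gamma_i$ vanishes on $\LL$. Hence $J_i\Pi_i^c=\Pi_i^cS$ on $\LL$. By Lemma \ref{L1}(iii), $\Pi_i^c$ is injective on $\LL$. Let $\lambda_1$ be a coordinate vector of level $m$, so that $\|(J_1')^k\lambda_1\|\ge k^{m-1}/(m-1)!$ for $k\ge1$. Choose $\lambda_2$ with $\lambda_2'\Pi_2^c=\lambda_1'\Pi_1^c$ on $\LL$. Put
\[
V(t)=\lambda_1'J_1^{T-t}z_1(t)-\lambda_2'J_2^{T-t}z_2(t),\qquad p_i(t)'=\lambda_i'J_i^{T-1-t}B_i^c .
\]
Then $V(t+1)-V(t)=p_1(t)'u_1(t)-p_2(t)'u_2(t)$.

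Two scenarios, labelled $\pm$, are now built. In both, $x_1(0)=0$ and all stable parts start at zero. Let $u_1^\pm(t)$ maximize $\pm p_1(t)'u$ on $\U_1$, let $u_2^\pm(t)$ maximize $\mp p_2(t)'u$ on $\U_2$, and let $u_i^\pm=0$ for $i>2$. Under $u_1^\pm$, one has $z_1(T)=\Pi_1^c\omega^\pm$ for some $\omega^\pm\in\LL$. For $i\ge2$, choose $z_i(0)$ so that $u_i^\pm$ gives $z_i(T)=\Pi_i^c\omega^\pm$. These inputs yield $V(T)=0$.

By (A6), some $\alpha\in W$ has $\|S^T\alpha-\omega^\pm\|\le C$. Under the inputs $u_i^\pm$, all errors $x_i(T)-\Pi_iS^T\alpha$ then have norm at most $C$. Lemma \ref{L2}(ii), followed by the inputs $u_i^\alpha$, brings them below $R$ in $C$ steps. Thus $T^*\le T+C$ in both scenarios.

Now run the protocol. The inputs $u_i^\pm$ maximize every increment of $\pm V$. Hence, in scenario $\pm$,
\[
\mp V(T)\ge\sum_{t<D}\pm p_1(t)'\big(u_1^\pm(t)-u_1(t)\big),
\]
with the same $u_1(t)$ in both scenarios. The two right-hand sides add up to
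\[
\sum_{t<D}p_1(t)'\big(u_1^+(t)-u_1^-(t)\big)\ge c\sum_{t<D}\|p_1(t)\|\ge cDT^{m-1}.
\]
The last step uses controllability of $(J_1,B_1^c)$: any $n$ consecutive terms sum to at least $c\|(J_1')^k\lambda_1\|$ for some $k\ge T-D\ge T/2$. Therefore $|V(T)|\ge cDT^{m-1}$ in one of the scenarios.

In that scenario, assume $t_R<\infty$, since otherwise there is nothing to prove, and let $E=(t_R-T)_+$. By \eqref{tol} and (A6), there is $\omega\in\LL$ with $\|z_i(T+E)-\Pi_i^c\omega\|\le C$ for $i=1,2$. The contributions of $\omega$ to $V(T+E)$ cancel, so $|V(T+E)|\le C(1+E)^{m-1}$. The increments of $V$ give $|V(T+E)-V(T)|\le C(1+E)^m$. It follows that $1+E\ge cD^{1/m}T^{1-1/m}$. Finally, $t_R-T^*\ge\max\{0,t_R-T-C\}\ge E-C$. $\square$

\medskip
Under (A6), Theorems \ref{T2} and \ref{T3} thus determine the least worst-case excess $t_R-T^*$ over graphs satisfying (A1) and initial states with $T^*\le T$. It has exact order $D^{1/m}T^{1-1/m}$ whenever $C\le D\le T/4$.

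\section{An Example}

Take two integrators $x_i(t+1)=x_i(t)+u_i(t)$, $y_i=x_i$, with $|u_1|\le1$ and $|u_2|\le v$, where $v>1$. Use the ramp model with $h=1$, $Q=\Pi_i=[1\ \ 0]$ and $\Gamma_i=[0\ \ 1]$. The agents are permanently linked, so $D_0=1$. They start at $x_1(0)=0$ and $x_2(0)=X>0$. Driving towards each other shows that $T^*\le\lceil X/(1+v)\rceil$.

Run the algorithm of \cite{OH} with weights $1/4$ on both edges and initial references $(x_i(0),0)$. The slopes remain zero and the mean position of the references is preserved. The agents therefore meet at $X/2$, and the slow agent forces $t_R\ge X/2-2R$. For large $X$ this is at least about $(1+v)/2$ times $T^*$, a factor that is unbounded in $v$. For each fixed $v$, Theorem \ref{T2} gives $t_R\le X/(1+v)+C$ with $C$ independent of $X$.

\section{Conclusions}

Under (A1)--(A5), input-constrained heterogeneous agents can reach output consensus from every initial state that allows convergence to an accepted reference. The time they need is asymptotic to the centralized minimum as $T^*/D_0\to\infty$. This requires no knowledge of the network and only messages with a fixed number of entries. The excess time is bounded in terms of the largest Jordan block on the unit circle, and its order is optimal for the networks of (A6). State constraints, disturbances and agents without a common clock are not covered.

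\section{Appendix}

\textbf{Proof of Theorem \ref{T1}.}

(i) The claim is that, at each time $2\ell\ge2\ell_*$, the current schedule satisfies \eqref{bdd} and has $u(t)\in\chi_t\U$ for $t\ge2\ell$. The initial schedule has these properties. Take $\bar\ell\ge n$ so large that $\chi_t\ge1-\epsilon/2$ for $t\ge2\bar\ell$.

Step 1 is feasible for a commit by Lemma \ref{L2}(ii) with $E$ large, because $u^\alpha(t)+\frac\epsilon2\U\subseteq\chi_t\U$. For any order, step 1 changes the right side of \eqref{bdd} at $t=2\ell$ by at most $Ce^{-c\ell}$. By controllability of $(z,x^u)$, the correction of step 2 exists and has norm at most $Ce^{-c\ell}$. Enlarge $\bar\ell$ so that its values lie in $(4\ell)^{-2}\U$. The corrected inputs then belong to $\chi_t\U+t^{-2}\U=\U$. The correction has no effect on $\rho_T$ for $T\ge4\ell$.

For a commit, the schedule after step 2 equals $u^\alpha$ from $t_c$ on. For $t\ge t_c$ it gives $z(t)=\Pi^cS^t\alpha$. By \eqref{bdd} and Lemma \ref{L1}(i), it also gives $x^u(t)=\Pi^uS^t\alpha$. The remaining error evolves with $A^s$, so $t_f$ is finite. From $t_f$ on, \eqref{imp} produces inputs in $(1-\epsilon/2)\U$ and keeps $x^u$ bounded. The claim therefore holds again at time $4\ell$.

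(ii) There is nothing to prove if $\ell_1=\ell_0$. Otherwise, for $\ell_0\le\ell<\ell_1$,
\begin{equation}\label{order}
4\ell_1<\sigma_{\ell_1/2}\le\sigma_\ell\le L_\ell\le T .
\end{equation}
Hence $\sum_{\ell<\ell_1}\theta_\ell\le4\ell_1/\sigma_{\ell_1/2}<1$.

(iii) The last commit chooses the inputs from time $\tau=4\max\{\ell_1,\ell_*\}$ on. Let $T_1=\max\{T,\tau\}$. By \eqref{order}, $T_1\le T+C\nu$. Write $\rho$ for $\rho_{T_1}$ and $|\cdot|$ for $|\cdot|_{T_1}$ on vectors. A feasible continuation with residual at most $C\nu$ is constructed in three stages.

\emph{Mixing the plans.} Let $u_\ell$ be a plan for $\beta_\ell$, namely the one used in \eqref{hedge} when that hedge is executed. Put $\bar u=\sum_\ell\theta_\ell u_\ell$. By \eqref{cert}, $f_i(\beta_\ell)\le2T_1$ and $f_i(\beta_\ell)-T_1\le L_\ell\eta_\ell$. Lemma \ref{L2}(i) therefore gives $|\rho(\beta_\ell,u_\ell)|\le CL_\ell\eta_\ell=C\sigma_\ell\sqrt{\eta_\ell}$. For every $\ell$, including $\ell_1$, one has $\theta_\ell\sigma_\ell\le8\ell$. Since $\rho$ is affine,
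\begin{equation}\label{s1}
|\rho(\alpha,\bar u)|\le C\sum_\ell\ell\sqrt{\eta_\ell}\le C\nu .
\end{equation}

\emph{Rearranging the mixture.} Let $\Lambda_\ell$ and $\psi_\ell$ belong to the hedge of epoch $\ell$. Define $\tilde u=\bar u$ on $[0,4\ell_0)$ and $\tilde u=v_\ell$ on $I_\ell$ for $\ell_0\le\ell<\ell_1$. For $t\ge4\ell_1$ put
\[
\tilde u(t)=\bar u(t)+\sum_{\ell<\ell_1}\frac1{|\Lambda_\ell|}\sum_{t'\in I_\ell:\ t-t'\in\Lambda_\ell}\big(\bar u(t')-u_\ell(t)\big).
\]
The weight removed from $u_\ell(t)$ is at most $4\ell/|\Lambda_\ell|\le\theta_\ell$, which is its weight in $\bar u(t)$. So $\tilde u(t)$ is a convex combination of points of $\U$.

By \eqref{order}, $t'<4\ell_1<s$ for all $t'\in I_\ell$ and $s\in\Lambda_\ell$. Consequently,
\[
\rho(\alpha,\tilde u)-\rho(\alpha,\bar u)=\sum_{\ell<\ell_1}\frac1{|\Lambda_\ell|}\sum_{t'\in I_\ell}\sum_{s\in\Lambda_\ell}\big(\Phi_{t'}-\mathbf 1_{\{t'+s<T_1\}}\Phi_{t'+s}\big)\big(u_\ell(t'+s)-\bar u(t')\big).
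\]
If $t'+s<T_1$, the summand has norm at most $C\psi_\ell(s)$, by Lemma \ref{L2}(i) and $L_\ell\le T_1$. Otherwise $s>T_1/2$, so $\psi_\ell(s)\ge1/2$ and the same bound holds. Lemma \ref{L5} below now gives
\begin{equation}\label{s2}
|\rho(\alpha,\tilde u)-\rho(\alpha,\bar u)|\le C\sum_{\ell<\ell_1}\ell\,\eta_\ell^\kappa\le C\nu .
\end{equation}

\emph{Matching the actual inputs.} Let $\hat u$ equal the applied input on $[0,\tau)$, without the corrections of step 2, which do not affect the residual. Let $\hat u(t)=\chi_t\tilde u(t)$ on $[\tau,T_1)$. Then $\hat u(t)=\chi_t\tilde u(t)$ whenever $4\max\{\ell_0,\ell_*\}\le t<T_1$. Hence
\begin{equation}\label{s3}
|\rho(\alpha,\hat u)-\rho(\alpha,\tilde u)|\le C\Big(\ell_0+\ell_*+\sum_{t\ge1}t^{-2}\Big)\le C\nu .
\end{equation}

By \eqref{s1}--\eqref{s3}, $|\rho(\alpha,\hat u)|\le C\nu$. Apply Lemma \ref{L2}(ii) with both of its times equal to $T_1$. It cancels this residual by inputs in $u^\alpha(t)+\frac\epsilon2\U$ on $[T_1,T_1+E)$, where $E\le C(\nu+\nu^{1/m}T_1^{1-1/m})$. This continuation is feasible in step 1, so $t_c\le T_1+E$. The stated bound follows from $T_1\le T+C\nu$.

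Finally, consider the schedule before step 3 at time $\max\{t_c,T'\}$. The error has only a stable part. Its norm is at most $C(1+R')$, by the hypothesis on $T'$, the boundedness of $\U$ and Lemma \ref{L1}(i). It evolves with $A^s$ and falls below $r_0$ within a bounded number of steps. $\square$

\begin{lemma}\label{L5}
For every order hedge$(\beta,L,\eta)$, all $s\in\Lambda$ satisfy $\psi(s)\le C\eta^\kappa$.
\end{lemma}

\pf Let $k=\lceil\eta^{-\kappa}\rceil$ and divide the unit circle into $k$ equal arcs. Classify the integers $0\le s<2\lceil\sigma\rceil k^n$ by the arcs that contain the $s$th powers of the eigenvalues of $\Omega$. There are at most $k^n$ classes, so one has at least $2\lceil\sigma\rceil$ members. Subtracting its least member gives $2\lceil\sigma\rceil$ distinct integers $s\in[0,4\sigma k^n]$ with $\|\Omega^s-I\|\le2\pi/k$. At least $\lceil\sigma\rceil$ of them satisfy $s\ge\sigma$. For these,
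\[
\psi(s)\le4\sqrt\eta\,k^n+2\pi/k\le C\eta^\kappa ,
\]
because $1/2-n\kappa=\kappa$. The members of $\Lambda$ have the smallest values of $\psi$, so they obey the same bound. $\square$

\begin{thebibliography}{99}
\bibitem{OH} C.~J. Ong and B.~Hou. Consensus of multi-agent system via constrained invariant set of a class of unstable system. arXiv:2009.06236, 2020.
\bibitem{FW} B.~A. Francis and W.~M. Wonham. The internal model principle of control theory. \emph{Automatica}, 12, 1976.
\bibitem{WSA} P.~Wieland, R.~Sepulchre and F.~Allg\"ower. An internal model principle is necessary and sufficient for linear output synchronization. \emph{Automatica}, 47, 2011.
\bibitem{ODH} C.~J. Ong, D.~W. Djamari and B.~Hou. A governor approach for consensus of heterogeneous systems with constraints under a switching network. \emph{Automatica}, 122, 2020.
\bibitem{HHO} S.~Han, B.~Hou and C.~J. Ong. Output consensus on periodic references for constrained multi-agent systems under a switching network. arXiv:2601.03767, 2026.
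\bibitem{Bai} N.~Bai, T.~Liu, Q.~Wang and Z.~Duan. Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems. arXiv:2608.28180, 2026.
\bibitem{NB06} G.~Notarstefano and F.~Bullo. Distributed consensus on enclosing shapes and minimum time rendezvous. \emph{IEEE Conference on Decision and Control}, 2006.
\bibitem{NB11} G.~Notarstefano and F.~Bullo. Distributed abstract optimization via constraints consensus: theory and applications. \emph{IEEE Transactions on Automatic Control}, 56, 2011.
\bibitem{HC} C.~Hu and Z.~Chen. Distributed MIN-MAX optimization application to time-optimal consensus: an alternating projection approach. arXiv:1406.2459, 2014.
\bibitem{MPC} A.~K. Mulla, D.~U. Patil and D.~Chakraborty. Computation of the target state and feedback controls for time optimal consensus in multi-agent systems. \emph{International Journal of Control}, 91, 2018.
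\bibitem{Rau} A.~Rautela et al. Minimum time consensus of multi-agent system under fuel constraints. arXiv:2407.19927, 2024.
\bibitem{Saw} V.~Sawant, D.~Chakraborty and D.~Pal. Asynchronous distributed consensus with minimum communication. arXiv:2305.02448, 2023.
\bibitem{BNA} M.~B\"urger, G.~Notarstefano and F.~Allg\"ower. A polyhedral approximation framework for convex and robust distributed optimization. \emph{IEEE Transactions on Automatic Control}, 59, 2014.
\bibitem{Bub} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8, 2015.
\bibitem{BG} P.~Businger and G.~H. Golub. Linear least squares solutions by Householder transformations. \emph{Numerische Mathematik}, 7, 1965.
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.
\bibitem{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.
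\end{thebibliography}

\end{document}
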